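# Which Update Operators Split? A Characterisation of Winslett's Operator over Infinitely Many Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slota, Leite and Swift update hybrid knowledge bases layer by layer, applying Winslett's minimal change operator to the ontology layers. The outcome is independent of the layering because this operator splits: parts of a theory that share no vocabulary can be updated separately. We ask which other classical operators could take its place.

We work with infinitely many ground atoms under standard names, and with operators that satisfy the Katsuno–Mendelzon postulates (U1), (U2), (U5), (U8) and split along sets of atoms. Suppose such an operator returns a model for every satisfiable, possibly infinite, ground update. If it is invariant under all renamings of literals, we prove that it coincides with Winslett's operator on all ground and universal updates. If it is invariant only within each of $k$ infinite sorts of literals, then on these updates it lies between Winslett's operator and one of its $k!$ prioritised variants. Given full invariance and an infinitary form of (U7), returning a model for one $\mathcal{EL}_\bot$ axiom already forces Winslett's operator on all first-order theories. It also follows that AGM revision by arbitrary ground theories cannot be both splitting and invariant.

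## 1 Introduction

Knowledge bases that combine an ontology with nonmonotonic rules are hard to keep up to date, since their two components call for different methods of change. Slota, Leite and Swift (2011) approached this problem by cutting a hybrid knowledge base into layers. Ontology layers are updated with the minimal change operator of Winslett (1988, 1990), and rule layers with a rule update semantics. Their *Solution Independence* result says that all suitable layerings yield the same models. On the ontology side, it rests on a splitting theorem for Winslett's operator.

They also suggested treating the two operators as parameters, and later gave sufficient conditions for doing so (Slota et al. 2015). This leaves open how much choice the classical parameter offers. Over finitely many atoms it offers a good deal.

**Example 1 (Two Ways of Being Minimal).** A pest is found in a commodity $c$, and the customs service learns that action has been taken:
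$$\mathsf{Destroyed}(c)\lor(\mathsf{Fumigated}(c)\land\mathsf{Repackaged}(c)).$$
Suppose all three atoms were false before. Winslett's operator minimises the *set* of changed atoms and admits both outcomes. The operator of Forbus (1989) minimises their *number* and concludes that $c$ was destroyed. Over finitely many atoms, both operators satisfy all postulates of Katsuno and Mendelzon (1991a), both split, and both treat all atoms alike.

Hybrid knowledge bases, however, are interpreted over an infinite supply of constants, and a TBox axiom constrains infinitely many atoms at once. We show that this removes the choice, even for updates as small as the one above. For operators that satisfy (U1), (U2), (U5), (U8) and split along sets of atoms, we prove the following.

- An operator that is consistent on ground theories and invariant under all renamings of literals equals Winslett's on those theories.
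- If invariance is required only within finitely many infinite sorts of literals, such an operator lies between Winslett's and a prioritised variant of it. The prioritised variants are exactly the minimal such operators.
- Given full invariance and infinitary (U7), consistency on the single axiom $\exists R_0.H\sqcap\exists R_1.H\sqsubseteq\bot$ forces Winslett's operator on all first-order theories.

None of the postulates mentions a distance, an ordering or minimality. Under full invariance, splitting can moreover be replaced by Solution Independence itself.

Sect. 2 fixes notation. Sect. 3 states the results and examines their assumptions, and Sect. 4 relates them to earlier work. The proofs are in the appendices.

## 2 Preliminaries

**Interpretations.** We use a countable function-free signature without equality, with an infinite set $\Delta$ of constants and a set $\mathbf P$ of predicate symbols. The set $At$ of ground atoms is assumed to be infinite. An *interpretation* is a subset of $At$, and $\mathcal I$ is the set of all interpretations. Quantifiers range over $\Delta$. A *theory* is any set of sentences; it may be infinite and may mention every constant. Its set of models is $\mathsf{mod}(T)$, and sets of this form are called *definable*.

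We give $\mathcal I$ the product topology, which is compact. The *closed* sets are exactly the model sets of ground theories. They include all finite sets and, by grounding, the model sets of universal theories.

For $S\subseteq At$ and $M\subseteq\mathcal I$, let $\sigma(M,S)$ be the set of interpretations that agree on $S$ with some member of $M$. We say that $M$ is *saturated relative to* $S$ if $\sigma(M,S)=M$. We write $I$ for $\{I\}$ where a set is expected.

**Classical Updates.** A *literal* is a ground atom or its classical negation. Let $F(I)$ be the set of literals false in $I$. The *changes* from $I$ to $J$ are
$$\mathit{ch}(I,J)=\{L\in F(I)\mid J\models L\}.$$
The map $J\mapsto \mathit{ch}(I,J)$ is a homeomorphism from $\mathcal I$ onto the power set of $F(I)$. We denote its inverse by $D\mapsto I[D]$. Winslett's operator is given by
$$I\oplus N=\{J\in N\mid \text{no }K\in N\text{ has }\mathit{ch}(I,K)\subsetneq \mathit{ch}(I,J)\},\qquad M\oplus N=\bigcup_{I\in M}I\oplus N .$$
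When $I$ and $J$ are fixed, the *extra* changes of an interpretation $K$ are those in $\mathit{ch}(I,K)\setminus \mathit{ch}(I,J)$, and its *saved* changes are those in $\mathit{ch}(I,J)\setminus \mathit{ch}(I,K)$.

**Sorts and Priorities.** A *sorting* is a partition of the literals into finitely many infinite classes $\Lambda_1,\dots,\Lambda_k$ such that literals of the same sort have complements of the same sort. The *trivial* sorting has $k=1$. Sorting by sign gives $k=2$. If $\mathbf P$ is finite and all arities are positive, one can also sort by predicate symbol, with or without the sign.

A *priority* is a permutation $\tau$ of $\{1,\dots,k\}$. We put $\tau(L)=\tau(s)$ for $L\in\Lambda_s$. The set $I\oplus_\tau N$ consists of those $J\in N$ for which the following holds:

> for every $K\in N$ and every saved change $b$ of $K$, there is an extra change $a$ of $K$ with $\tau(a)\ge\tau(b)$.

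Equivalently, no $K\in N$ makes a proper subset of the changes of $J$ in the highest-priority sort where the two differ. We let $M\oplus_\tau N=\bigcup_{I\in M}I\oplus_\tau N$. This is prioritised minimisation (Lifschitz 1985; Winslett 1990) applied to changes. For $k=1$ it is $\oplus$.

**Hybrid Updates.** From (Slota et al. 2011) we need only the rule-free case. Let the ontology $\mathcal O_0$ be updated by $\mathcal O_1$, and let $U\subseteq\mathbf P$ be such that each axiom uses either only predicate symbols in $U$ or none of them. This divides $\mathcal O_i$ into a bottom $\mathcal O_i^b$ and a top $\mathcal O_i^t$. Both $\langle\mathbf P\rangle$ and $\langle U,\mathbf P\rangle$ are update-enabling splitting sequences. The dynamic MKNF models with respect to them are, respectively,
$$\mathsf{mod}(\mathcal O_0)\oplus\mathsf{mod}(\mathcal O_1)\quad\text{and}\quad\big(\mathsf{mod}(\mathcal O_0^b)\oplus\mathsf{mod}(\mathcal O_1^b)\big)\cap\big(\mathsf{mod}(\mathcal O_0^t)\oplus\mathsf{mod}(\mathcal O_1^t)\big),\tag{1}$$
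where an empty set means that there is no model. Solution Independence implies that the two sets are equal.

## 3 Characterising Update Operators that Split

### 3.1 Postulates

We begin with the standard requirements, in semantic form.

**Definition 2 (Basic Update Operator).** An *update operator* assigns a set $M\diamond N\subseteq\mathcal I$ to every $M\subseteq\mathcal I$ and every definable $N$. It is *basic* if, for all $M$ and all definable $N,N'$:

- **(U1)** $M\diamond N\subseteq N$.
- **(U2)** If $M\subseteq N$, then $M\diamond N=M$.
- **(U5)** $(M\diamond N)\cap N'\subseteq M\diamond(N\cap N')$.
- **(U8)** $M\diamond N=\bigcup_{I\in M}I\diamond N$.

The labels are those of Katsuno and Mendelzon (1991a). Their (U4) is built into the definition, and (U6) is never assumed. Two more postulates are used only where stated.

- **(U3c)** If $N$ is closed and nonempty, then $I\diamond N\ne\emptyset$.
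- **(U7)** If a definable $N$ is the union of a nonempty family of definable sets $N_t$, then $\bigcap_t(I\diamond N_t)\subseteq I\diamond N$.

Thus (U7), like (U8), is stated for arbitrary unions. Proposition 11 explains why consistency is confined to closed sets.

Splitting is the equality of the two sets in (1), required for arbitrary sets of atoms.

**Definition 3 (Splitting).** An operator satisfies **(S)** if
$$(M_1\cap M_2)\diamond(N_1\cap N_2)=(M_1\diamond N_1)\cap(M_2\diamond N_2)$$
whenever the four sets are nonempty and closed, $M_1,N_1$ are saturated relative to some $S\subseteq At$, and $M_2,N_2$ are saturated relative to $At\setminus S$.

The last requirement says that renaming the input renames the output. Fix a sorting.

**Definition 4 (Invariance).** A *renaming on* $S\subseteq At$ is an injective map $\rho$ from the literals over $S$ to literals that preserves sorts and commutes with complementation. Let $\rho(M)$ be the set of all $J$ for which some $I\in M$ satisfies $J\models\rho(L)\Leftrightarrow I\models L$ for every literal $L$ over $S$. An operator satisfies **(R)** if
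$$\rho(M)\diamond\rho(N)=\rho(M\diamond N)$$
for every $S$, every renaming $\rho$ on $S$, and all nonempty closed $M,N$ saturated relative to $S$. It satisfies **(Rfin)** if this holds for finite $S$.

Taking $\rho$ to be the identity on $S$ shows that $M\diamond N$ is then saturated relative to $S$ as well. In other words, an update says nothing about atoms that neither input mentions.

We call an operator *admissible* for the sorting if it is basic and satisfies (U3c), (S) and (R).

**Proposition 5 (Admissibility of Minimal Change).** *For every sorting, $\oplus$ and all the operators $\oplus_\tau$ are admissible and satisfy (U7).*

*Proof.* See Appendix A.

### 3.2 Priority Theorem

Our main result says that the operators of Proposition 5 bound all admissible ones.

**Theorem 6 (Priority Theorem).** *Let $\diamond$ be admissible for a sorting with $k$ sorts. Then there is a priority $\tau$ such that*
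$$M\oplus_\tau N\ \subseteq\ M\diamond N\ \subseteq\ M\oplus N$$
*for all $M$ and all closed $N$. If $\diamond$ also satisfies (U7), this holds for all definable $N$.*

*When operators are restricted to closed updates and ordered by inclusion, $\oplus$ is the greatest admissible operator, and the $k!$ distinct operators $\oplus_\tau$ are exactly the minimal ones.*

*Proof.* See Appendix B.

The upper bound is easy. For the lower bound we construct a single ground theory with a universal property. Each of its minimal change models determines a priority $\tau$, and around that model one finds a copy of every situation in which $\oplus_\tau$ accepts an interpretation. By consistency the operator must accept one of these models, and this one decision commits it in all those situations.

**Corollary 7 (Uniqueness).** *Every operator admissible for the trivial sorting coincides with $\oplus$ on all updates by ground or universal theories.*

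This is the case $k=1$. Since $M$ is arbitrary, the corollary also covers sequences of such updates.

For the sorting by sign, renamings just send atoms to atoms, and there are exactly two minimal operators. One first avoids deletions, and the other first avoids insertions.

### 3.3 Consistency for a Single Axiom

The ground theory behind Theorem 6 is infinite, and one may be willing to let an operator fail on it. The next result requires consistency only for one TBox axiom. Let $r\ge1$, suppose the signature contains a concept name $H$ and role names $R_0,\dots,R_r$, and put
$$\alpha_r:\qquad \exists R_0.H\sqcap\dots\sqcap\exists R_r.H\sqsubseteq\bot .$$
We say that $\diamond$ *handles* $\alpha_r$ if $I\diamond\mathsf{mod}(\alpha_r)\ne\emptyset$ for every $I$. Since $\alpha_r$ is universal, this is a special case of (U3c).

**Theorem 8 (One Axiom Suffices).** *Let the sorting be trivial, and let $\diamond$ be a basic operator satisfying (S).*

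1. *If $\diamond$ satisfies (Rfin) and handles $\alpha_r$, then it coincides with $\oplus$ on every update by a ground sentence with at most $r$ atoms.*
2. *If $\diamond$ satisfies (R) and (U7) and handles $\alpha_1$, then it coincides with $\oplus$ on all first-order theories.*

*Proof.* See Appendix C.

By Proposition 5, the conditions in part 2 characterise Winslett's first-order operator. Part 1 renames only finitely many atoms at a time. It shows that a basic operator with (S) and (Rfin) that gives Forbus's answer in Example 1 cannot handle $\alpha_3$.

### 3.4 Properties and Use

We now return to the hybrid semantics. We allow arbitrary sets of ground sentences, that is, possibly infinite Boolean ABoxes, as ontologies. Call $\diamond$ *solution independent* if the two sets in (1) are equal for all such ontologies when $\oplus$ is replaced by $\diamond$. This is necessary for the layered semantics based on $\diamond$ to be independent of the layering. It involves splitting only along sets of predicate symbols.

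**Corollary 9 (Solution Independence Determines the Operator).** *Suppose there are at least two predicate symbols of positive arity. Let $\diamond$ be basic and solution independent, and let it satisfy (U3c) and, for the trivial sorting, (R). Then $\diamond$ coincides with $\oplus$ on all ground and universal updates. If $\diamond$ also satisfies (U7), then $\diamond=\oplus$.*

*Proof.* See Appendix D.

The argument also applies to belief revision. By an *AGM revision operator for ground theories* we mean a function $*$ on pairs of nonempty closed sets that satisfies the usual postulates in semantic form (Katsuno and Mendelzon 1991b):

- $\emptyset\neq M*N\subseteq N$;
- $M*N=M\cap N$ whenever $M\cap N\neq\emptyset$;
- $(M*N)\cap N'=M*(N\cap N')$ whenever the left-hand side is nonempty.

Over finitely many atoms, the operator of Dalal (1988) has these properties, splits and is invariant. It has no counterpart over infinitely many atoms.

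**Corollary 10 (No Invariant Splitting Revision).** *Whatever the sorting, no AGM revision operator for ground theories satisfies both (S) and (R).*

*Proof.* See Appendix D.

Next we consider consistency for all first-order theories. Here it matters whether one splits along atoms or, as Slota et al. (2011) do, along predicate symbols.

**Proposition 11 (Unrestricted Consistency).** *Suppose there is a binary predicate symbol.*

1. *No basic operator satisfying (S) has $I\diamond N\neq\emptyset$ for all $I$ and all nonempty definable $N$.*
2. *Some basic operator has this property and satisfies (S) whenever $S$ is the set of atoms over a set of predicate symbols.*

*Proof.* See Appendix D.

Finally, the following operators illustrate the role of the postulates in Corollary 7. Each is defined on single interpretations and extended by (U8). Each differs from $\oplus$ on a ground sentence and violates only the postulate shown.

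| Postulate | $I\diamond N$ consists of |
|---|---|
| (U2) | all of $N$ |
| (U3c) | those $J\in N$ for which every $K\in N$ has at least as many extra as saved changes |
| (U5) | those $J\in N$ each of whose changes is made by some member of $I\oplus N$ |
| (S) | $I$ if $I\in N$, and all of $N$ otherwise |
| (R) | the member of $N$, if any, whose set of changed atoms is lexicographically least under a fixed enumeration of $At$ |

## 4 Discussion

Splitting a language to localise belief change goes back to Parikh (1999), and was extended to infinite languages by Kourousias and Makinson (2007). Aravanis (2021) transferred Parikh's axiom to update and characterised it semantically. Slota et al. (2011) proved that Winslett's operator splits, and Slota et al. (2015) made splitting an abstract requirement on the parameters of the hybrid semantics. In all this work splitting delimits a class of operators. To our knowledge, it has not been used to single one out, nor to derive prioritised minimisation. Herzig and Rifi (1999) compare and axiomatise concrete propositional update operators, and Marquis and Schwind (2014) study the invariance of belief change under changes of language.

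Two ideas in our proofs have earlier sources. Embedding a choice problem in a larger, symmetric one and then applying a contraction postulate such as (U5) is the pattern of Nash's (1950) characterisation of his bargaining solution. The failure of counting in infinite problems is known from the study of strongly maximal matchings and strongly minimal covers (Ahlswede and Khachatrian 1996; van der Zypen 2022; Hollom and Randall Shaw 2025). In particular, Sect. 3.4 of the last paper gives a graph with no strongly minimal vertex cover. It already shows that the counting operator in the table violates (U3c), and Case 2 of Lemma 15 below uses the same sliding-window mechanism. Those examples exclude particular ways of trading changes against each other. Lemma 14 excludes at once every invariant refinement that goes beyond priorities, whether or not it comes from an ordering.

Some limits remain. Theorem 6 determines the extreme admissible operators, but not all those in between, and it needs finitely many sorts. Also, (R) treats ground atoms as propositional variables, which is more than invariance under renaming constants. A classification under that weaker symmetry remains open.

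For the hybrid semantics, the results show what a different classical operator would cost. If it is basic, consistent on ground theories and solution independent, then it can depart from Winslett's operator on those theories only by giving up full invariance. If it splits along atoms and keeps invariance within finitely many infinite sorts, it can depart no further than a fixed priority among the sorts allows.

## Appendix A. Proofs of Auxiliary Propositions

**Proof of Proposition 5.** It suffices to treat $\oplus_\tau$. Indeed, $\oplus$ is the operator $\oplus_\tau$ of the trivial sorting, whose renamings include those of every sorting.

Postulates (U1) and (U8) hold by definition. Postulates (U5) and (U7) hold because $J$ is tested against each $K\in N$ separately. If $I\in N$, then $I$ passes all tests, while any $J\ne I$ fails the test against $K=I$. This gives (U2).

For (U3c), let $N$ be closed and nonempty and let $\Lambda$ be the sort of highest priority. The family $\{\mathit{ch}(I,K)\cap\Lambda\mid K\in N\}$ is compact, so it contains the intersection of each of its nonempty chains. By Zorn's lemma it has a minimal member. The interpretations in $N$ that realise this member form a nonempty closed set. Repeat the step within that set for the other sorts, in descending priority. The interpretation that remains belongs to $I\oplus_\tau N$.

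For (S), write $I_S$ and $N_S$ for restrictions to $S$, put $\bar S=At\setminus S$, and apply the definition of $\oplus_\tau$ to restrictions as well. With $N_1,N_2$ as in Definition 3,
$$J\in I\oplus_\tau(N_1\cap N_2)\iff J_S\in I_S\oplus_\tau (N_1)_S\ \text{ and }\ J_{\bar S}\in I_{\bar S}\oplus_\tau (N_2)_{\bar S}.\tag{2}$$
From left to right, a competitor on one side extends to a competitor in $N_1\cap N_2$ by copying $J$ on the other side. From right to left, each saved change lies on one side, and the condition for that side supplies the extra change.

When $N_2=\mathcal I$, the last condition in (2) says that $J_{\bar S}=I_{\bar S}$. As $M_1$ is saturated relative to $S$, we get
$$M_1\oplus_\tau N_1=\{J\mid J_S\in (M_1)_S\oplus_\tau(N_1)_S\},\tag{3}$$
and likewise for $M_2,N_2$. Now (2) and (3) give (S).

A renaming on $S$ induces a bijection between assignments to $S$ and assignments to the atoms of its image. This bijection carries changes to changes of the same sort, so (3) also gives (R). ∎

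**Lemma 12 (Upper Bound).** *If $\diamond$ is basic and satisfies (S), then $I\diamond N\subseteq I\oplus N$ for all $I$ and all definable $N$.*

*Proof.* Let $J\in I\diamond N$, so that $J\in N$ by (U1). Suppose some $K\in N$ has $\mathit{ch}(I,K)\subsetneq \mathit{ch}(I,J)$. Let $S\neq\emptyset$ be the set of atoms on which $J$ and $K$ differ. On $S$, the interpretation $K$ agrees with $I$ and $J$ does not. We have
$$\{I\}=\sigma(I,S)\cap\sigma(I,\bar S),\qquad\{J,K\}=\sigma(\{J,K\},S)\cap\sigma(J,\bar S).$$
Using (U5), (S) and (U2) in turn,
$$J\in I\diamond\{J,K\}\subseteq\sigma(I,S)\diamond\sigma(\{J,K\},S)=\sigma(I,S),$$
a contradiction. ∎

The next lemma moves an accepted interpretation from one update problem to another.

**Lemma 13 (Transfer).** *Let $\diamond$ be basic and satisfy (S), and let $S\subseteq At$. Assume (R), or assume (Rfin) and that $S$ is finite. Let $N$ be closed and saturated relative to $S$, and let $J\in N$ agree with $I$ outside $S$. Write $F_S$ for the literals of $F(I)$ over $S$.*

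*Suppose that $J^*\in I^*\diamond N^*$, with $D^*=\mathit{ch}(I^*,J^*)$, and that $e:F_S\to F(I^*)$ is a sort-preserving injection such that*

1. *for all $L\in F_S$, we have $L\in \mathit{ch}(I,J)$ if and only if $e(L)\in D^*$;*
2. *for every $K\in N$, with extra changes $X$ and saved changes $Y$ over $S$, we have $I^*[(D^*\setminus e(Y))\cup e(X)]\in N^*$.*

*Then $J\in I\diamond N$.*

*Proof.* Extend $e$ to complements. Since $F(I^*)$ contains exactly one literal over each atom, the result is a renaming $\rho$ on $S$. Let $S^*$ be the set of atoms in its image, so that $\sigma(I^*,S^*)=\rho(\sigma(I,S))$. Put $Z=\sigma(J^*,At\setminus S^*)$.

By condition 1, the closed set $\rho(N)\cap Z$ consists exactly of the interpretations listed in condition 2. So it is contained in $N^*$, and it contains $J^*$ (take $K=J$). By (U5), (S) and invariance,
$$J^*\in I^*\diamond(\rho(N)\cap Z)\subseteq\sigma(I^*,S^*)\diamond\rho(N)=\rho\big(\sigma(I,S)\diamond N\big).$$
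By condition 1 again, some member of $\sigma(I,S)\diamond N$ agrees with $J$ on $S$. This set is saturated relative to $S$, so it contains $J$. Finally, (S) and (U2) give
$$I\diamond N=(\sigma(I,S)\diamond N)\cap(\sigma(I,\bar S)\diamond\mathcal I)=(\sigma(I,S)\diamond N)\cap\sigma(I,\bar S),$$
and $J$ belongs to the right-hand side. ∎

## Appendix B. Proof of Priority Theorem

**Lemma 14 (A Universal Update).** *For every sorting there are an interpretation $I^*$ and a nonempty closed set $N^*$ with the following property. For each $J^*\in I^*\oplus N^*$ there is a priority $\tau$ such that, whenever $N$ is closed and $J\in I\oplus_\tau N$, some sort-preserving injection $e:F(I)\to F(I^*)$ satisfies conditions 1 and 2 of Lemma 13 with $S=At$.*

*Proof.* The update will allow literals to stay unchanged as long as their total weight fits within a capacity for each sort.

*Step 1: the update.* Choose literals over pairwise distinct atoms, infinitely many from each sort, and let $I^*$ falsify them all. Put $F^*=F(I^*)$. Enumerate each of the infinite sets $F^*\cap\Lambda_s$ and give its $n$-th element the weight $1/n$. Write $w(B)$ for the total weight of $B\subseteq F^*$.

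Let $\varepsilon_n=(k+1)^{-n^2}$. For a sequence $\pi=(\pi_n)_{n\ge1}$ of priorities, define the capacities
$$c_s(\pi)=\sum_{n\ge1}\pi_n(s)\,\varepsilon_n\qquad(s=1,\dots,k).$$
In base $k+1$, the number $c_s(\pi)$ has nonzero digits exactly at the square positions, so it is irrational. Put
$$\mathcal B=\{B\subseteq F^*\mid \text{for some }\pi,\ \ w(B\cap\Lambda_s)\le c_s(\pi)\text{ for all }s\},$$
$$N^*=\{I^*[F^*\setminus B]\mid B\in\mathcal B\}.$$

The inequality $w(B\cap\Lambda_s)\le c_s(\pi)$ is the conjunction of the inequalities $w(B\cap E)\le c_s(\pi)$ over all finite $E\subseteq F^*\cap\Lambda_s$. Each of these defines a closed subset of the compact space of pairs $(B,\pi)$. So $\mathcal B$ is the projection of a compact set, and $N^*$ is closed. It is nonempty since $\emptyset\in\mathcal B$.

*Step 2: the priority.* Let $J^*\in I^*\oplus N^*$, $D^*=\mathit{ch}(I^*,J^*)$ and $B=F^*\setminus D^*$. Then $B$ is maximal in $\mathcal B$. Fix a sequence $\pi$ witnessing $B\in\mathcal B$.

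The harmonic series diverges, so each $D^*\cap\Lambda_s$ is infinite and contains literals of arbitrarily small weight. If some capacity were not exhausted, one of these could be added to $B$. Hence
$$w(B\cap\Lambda_s)=c_s(\pi)\quad\text{for all }s.\tag{4}$$
Finite sets have rational weight, so each $B\cap\Lambda_s$ is infinite too. Let $\tau$ be a priority that occurs infinitely often in $\pi$.

*Step 3: the embedding.* Let $N$ be closed and $J\in I\oplus_\tau N$. Put $A=F(I)\setminus \mathit{ch}(I,J)$, and list $\mathit{ch}(I,J)$ without repetition as a finite or infinite sequence $b_1,b_2,\dots$.

The set $\{K\in N\mid b_i\notin \mathit{ch}(I,K)\}$ is compact. By the definition of $\oplus_\tau$, it is covered by the open sets $\{K\mid a\in \mathit{ch}(I,K)\}$ with $a\in A$ and $\tau(a)\ge\tau(b_i)$. So there is a finite set $G_i$ of such literals $a$ with the property that
$$\text{every }K\in N\text{ that saves }b_i\text{ has an extra change in }G_i.\tag{5}$$

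On $A$, let $e$ be any sort-preserving injection into $B$. Choose pairwise distinct indices $n(a)$, for $a\in A$, such that $\pi_{n(a)}=\tau$ and the number $\delta(a)=\varepsilon_{n(a)}$ satisfies
$$k\,\delta(a)\le w(e(a)).\tag{6}$$
Then choose pairwise distinct literals $e(b_i)\in D^*$, each of the same sort as $b_i$, such that
$$w(e(b_i))\le 2^{-i}\delta(a)\quad\text{for all }a\in G_i.\tag{7}$$
All these choices are possible by Step 2 and the finiteness of $G_i$. Condition 1 holds by construction.

*Step 4: verification of condition 2.* Let $K\in N$ have extra changes $X$ and saved changes $Y$. We must show that
$$B'=(B\setminus e(X))\cup e(Y)$$
belongs to $\mathcal B$.

For a sort $t$, let $\tau^t$ be the priority obtained from $\tau$ by moving $t$ to the bottom. Thus $\tau^t(t)=1$, while $\tau^t(s)=\tau(s)+1$ if $\tau(s)<\tau(t)$ and $\tau^t(s)=\tau(s)$ if $\tau(s)>\tau(t)$. Obtain $\pi'$ from $\pi$ by replacing, for each $a\in X$, the entry at position $n(a)$ by $\tau^t$, where $t$ is the sort of $a$.

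Fix a sort $s$ and put
$$x=\sum_{a\in X\cap\Lambda_s}\delta(a),\qquad y=\sum_{a\in X,\ \tau(a)>\tau(s)}\delta(a).$$
Both sums converge because the indices $n(a)$ are distinct. By the definition of $\pi'$,
$$c_s(\pi')=c_s(\pi)-(\tau(s)-1)\,x+y\ \ge\ c_s(\pi)-(k-1)\,x+y.$$
By (4) and (6),
$$w\big((B\setminus e(X))\cap\Lambda_s\big)\le c_s(\pi)-kx.$$
For each $b_i\in Y\cap\Lambda_s$, property (5) provides some $a\in G_i\cap X$. It has $\tau(a)\ge\tau(s)$, so $\delta(a)\le x+y$. By (7), $w(e(b_i))\le2^{-i}(x+y)$. Summing over $i$ gives $w(e(Y)\cap\Lambda_s)\le x+y$. Altogether,
$$w(B'\cap\Lambda_s)\le c_s(\pi)-kx+x+y\le c_s(\pi').$$
As $s$ was arbitrary, $\pi'$ witnesses $B'\in\mathcal B$. ∎

**Proof of Theorem 6.** Take $I^*$ and $N^*$ from Lemma 14. By (U3c) there is some $J^*\in I^*\diamond N^*$, and by Lemma 12 it belongs to $I^*\oplus N^*$. Let $\tau$ be the priority that Lemma 14 gives for $J^*$. Lemmas 12, 13 and 14 yield
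$$I\oplus_\tau N\subseteq I\diamond N\subseteq I\oplus N\tag{8}$$
for all $I$ and all closed $N$.

Suppose that (U7) holds, $N$ is definable and $J\in I\oplus_\tau N$. For every $K\in N$ we have $J\in I\oplus_\tau\{J,K\}\subseteq I\diamond\{J,K\}$. The sets $\{J,K\}$ have union $N$, so $J\in I\diamond N$. With Lemma 12, this gives (8) for definable $N$. In both cases (U8) extends (8) to arbitrary $M$.

Finally, let $\tau\ne\tau'$. There are sorts $s,t$ with $\tau(s)>\tau(t)$ and $\tau'(s)<\tau'(t)$. Take $a\in F(I^*)\cap\Lambda_s$, $b\in F(I^*)\cap\Lambda_t$ and $N=\{I^*[\{a\}],I^*[\{b\}]\}$. From $I^*$, the operator $\oplus_\tau$ selects only $I^*[\{b\}]$, and $\oplus_{\tau'}$ selects only $I^*[\{a\}]$. So the operators $\oplus_\tau$ are pairwise incomparable. They are admissible and every admissible operator contains one of them, so they are exactly the minimal ones. Likewise, $\oplus$ is admissible and contains every admissible operator. ∎

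## Appendix C. Proof of the Single Axiom Theorem

**Lemma 15 (Exchanges Cannot Be Avoided).** *For each $r\ge1$ there is an interpretation $I^*$ with the following property. For every $J^*\in I^*\oplus\mathsf{mod}(\alpha_r)$, with $D^*=\mathit{ch}(I^*,J^*)$, there are infinite sets $E\subseteq D^*$ and $A\subseteq F(I^*)\setminus D^*$ and an $r$-element set $A_0\subseteq A$ such that*
$$I^*[(D^*\setminus Y)\cup X]\models\alpha_r$$
*for all $Y\subseteq E$ and all $X\subseteq A$ that meet $A_0$.*

*Proof.* For $n\ge1$, let $\beta(n)$ be one more than the exponent of $2$ in $n$. Then $\beta(n)\le n$, and $\beta$ takes every positive integer value infinitely often. A *conflict* is a tuple $(n_0,\dots,n_r)$ of positive integers with
$$n_1<\dots<n_r<\beta(n_0).$$
Its $r+1$ entries are distinct.

Take pairwise distinct constants $v_n$ and $z_n$ for $n\geq1$, and for each conflict infinitely many further constants, called its *witnesses*. The interpretation $I^*$ consists of all atoms $H(v_n)$ and $H(z_n)$, together with the atoms $R_i(u,v_{n_i})$, $0\le i\le r$, for every witness $u$ of every conflict $(n_0,\dots,n_r)$.

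Every subset of a model of $\alpha_r$ is a model of $\alpha_r$. So a minimal change model $J^*$ satisfies $J^*\subseteq I^*$, and all its changes are deletions. It contains every $H(z_n)$, since $z_n$ occurs in no role atom of $I^*$. Put $V=\{n\mid H(v_n)\in J^*\}$.

We will choose $n_1,\dots,n_r\in V$ and put
$$A_0=\{\neg H(v_{n_1}),\dots,\neg H(v_{n_r})\},\qquad A=A_0\cup\{\neg H(z_n)\mid n\ge1\}.$$
Since models are closed under subsets, it suffices to find an infinite $E\subseteq D^*$ such that $\alpha_r$ still holds after we undo all deletions in $E$ and delete any one atom $H(v_{n_j})$, $1\le j\le r$.

*Case 1: $V$ contains all entries of some conflict $(n_0,\dots,n_r)$.* We use these $n_1,\dots,n_r$. Since $J^*\models\alpha_r$, every witness of this conflict has lost a role atom. Let $E$ be the infinite set of all deletions of role atoms of these witnesses. After the modification, the only $R_j$-successor of such a witness is $v_{n_j}$, which is no longer in $H$. Every other constant has the same role successors as in $J^*$, and $H$ has only shrunk. So $\alpha_r$ holds.

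*Case 2: $V$ contains no conflict.* By minimality, no role atom has been deleted and $V$ is maximal among the sets containing no conflict. In particular $|V|\ge r$. Let $n_1<\dots<n_r=m$ be the $r$ least elements of $V$. Every $n\in V$ has $\beta(n)\le m$, since otherwise $(n,n_1,\dots,n_r)$ would be a conflict. So
$$E=\{\neg H(v_n)\mid\beta(n)=m+1\}$$
is an infinite subset of $D^*$. The modification replaces $V$ by
$$V'=(V\setminus\{n_j\})\cup\{n\mid\beta(n)=m+1\}.$$
The new elements exceed $m$, so $V'$ has only $r-1$ elements that are at most $m$. A conflict $(n_0',\dots,n_r')$ in $V'$ would therefore have $\beta(n_0')>n_r'\ge m+1$. But $\beta\le m+1$ on $V'$. So $V'$ contains no conflict, and $\alpha_r$ holds. ∎

**Proof of Theorem 8.** By (U8) and Lemma 12, it suffices to show that $J\in I\oplus N$ implies $J\in I\diamond N$ for the updates $N$ in question. Take $I^*$ from Lemma 15, with $r=1$ in part 2, and let $N^*=\mathsf{mod}(\alpha_r)$. Since $\diamond$ handles $\alpha_r$, there is some $J^*\in I^*\diamond N^*$. By Lemma 12 it lies in $I^*\oplus N^*$, so Lemma 15 supplies $E$, $A$ and $A_0$.

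1. Let $N$ be the model set of a ground sentence whose set $S$ of atoms has at most $r$ elements. By minimality, $J$ agrees with $I$ outside $S$. Let $e$ map $F_S\setminus \mathit{ch}(I,J)$ injectively into $A_0$, and $\mathit{ch}(I,J)$ injectively into $E$. Condition 1 of Lemma 13 holds.

   If $K\in N$ has an extra change over $S$, condition 2 follows from Lemma 15. If it has none, it has no saved change either, since otherwise resetting $K$ to $I$ outside $S$ would contradict the minimality of $J$. Condition 2 then just says that $J^*\in N^*$. So Lemma 13 gives $J\in I\diamond N$.

2. Let $N$ be definable and $K\in N$. If $K\ne J$, then by minimality $K$ has an extra change $a$. Let $e$ map $F(I)\setminus \mathit{ch}(I,J)$ injectively into $A$, with $e(a)\in A_0$ if $K\neq J$, and let it map $\mathit{ch}(I,J)$ injectively into $E$. By Lemma 15, Lemma 13 applies to the closed set $\{J,K\}$ with $S=At$. Hence $J\in I\diamond\{J,K\}$. As this holds for every $K\in N$, (U7) gives $J\in I\diamond N$. ∎

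## Appendix D. Proofs of Further Properties

**Proof of Corollary 9.** By Theorem 6 it is enough to derive (S). Let $P$ and $Q$ be distinct predicate symbols of positive arity, and let $S,M_1,M_2,N_1,N_2$ be as in Definition 3. Choose a renaming $\rho$ on $At$ that sends the atoms in $S$ to $P$-atoms and all other atoms to $Q$-atoms. For every $M$, the set $\rho(M)$ is the preimage of $M$ under the surjection $J\mapsto\{p\mid J\models\rho(p)\}$. So $\rho$ is injective on sets of interpretations and commutes with intersections.

The sets $\rho(M_1),\rho(N_1)$ are defined by ground theories over $P$, and $\rho(M_2),\rho(N_2)$ by ground theories over $Q$. Use these theories as $\mathcal O_0^b,\mathcal O_1^b$ and $\mathcal O_0^t,\mathcal O_1^t$, with $U=\{P\}$. Solution independence gives
$$\rho(M_1\cap M_2)\diamond\rho(N_1\cap N_2)=\big(\rho(M_1)\diamond\rho(N_1)\big)\cap\big(\rho(M_2)\diamond\rho(N_2)\big).$$
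Applying (R) to the three updates and cancelling $\rho$ yields (S). ∎

**Proof of Corollary 10.** Suppose that $*$ satisfies (S) and (R). The proof of (8) for closed $N$ does not use (U8), and it applies the operator only to nonempty closed sets. On such sets $*$ satisfies (U1), (U2), (U3c) and (U5). So (8) holds for $*$ and some $\tau$.

Choose $I$ and distinct literals $a,b,c\in F(I)$ of the same sort, and put
$$N'=\{I[\{a,b\}],\ I[\{c\}]\},\qquad N=N'\cup\{I[\{a\}]\}.$$
Only one sort is involved, so $\oplus_\tau$ and $\oplus$ agree on these updates of $I$. Therefore $I*N=\{I[\{a\}],I[\{c\}]\}$ and $I*N'=N'$. The set $(I*N)\cap N'$ is nonempty and differs from $I*(N\cap N')$, contrary to the third revision postulate. ∎

**Proof of Proposition 11.**

1. We use the familiar fact that a satisfiable first-order theory may have no minimal model (Etherington et al. 1985). Let $I$ make every atom false. Let $N$ be defined by the sentences saying that $R$ is nonempty, transitive and irreflexive, and that $\forall x\forall y\,(R(x,y)\to\exists z\,R(y,z))$.

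   Every $J\in N$ contains the atoms $R(c_i,c_j)$, $0\le i<j$, for some sequence of distinct constants $c_0,c_1,\dots$. The set $\{R(c_i,c_j)\mid1\le i<j\}$ belongs to $N$ and is a proper subset of $J$. So $N\neq\emptyset$ and $I\oplus N=\emptyset$. By Lemma 12, $I\diamond N=\emptyset$.

2. Put $K\preceq_I J$ if, for every predicate symbol $P$, the changes of $K$ on $P$ either equal those of $J$ or form a finite subset of them. Let $I\diamond N$ be the set of $\preceq_I$-minimal members of $N$, and extend by (U8). This partial order has least element $I$, so $\diamond$ is basic. It is a product of one order for each predicate symbol, so (2) and (3) hold for $\diamond$ whenever $S$ is the set of atoms over a set of predicate symbols. This gives the stated form of (S).

   Now let $N=\mathsf{mod}(T)\neq\emptyset$ and consider a nonempty chain in $N$. The order for each predicate symbol is well-founded, so on each predicate symbol the chain attains a least set of changes. Let $K$ be the interpretation that makes exactly these changes. It is a lower bound of the chain, and on any finite set of predicate symbols it agrees with some member of the chain. Each sentence of $T$ mentions finitely many predicate symbols, so $K\in N$. By Zorn's lemma, $I\diamond N\ne\emptyset$. ∎
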